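# Rate-Optimal Approximate Conic Hulls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly the error of a nonnegative matrix factorization $X\approx BC$ can be driven down when the columns of $B$ must be columns of $X$. After normalization, this is the problem of approximating a convex hull by the hull of few data points. Let $s_k$ be the least error achievable with $k$ data points, and let $a_k\le s_k$ be the least error with $k$ arbitrary points of the hull. We prove a Carathéodory theorem for entire hulls: in every norm and dimension, $s_{2k}\le \frac8k\sum_{j>k/2}a_j$. We then give a deterministic polynomial time algorithm that orders the data so that every prefix meets this bound, up to constants and logarithmic weights in the sum. Consequently, if the optimal error is $O(k^{-\alpha})$ for some $\alpha>1$, then so is the error of our first $k$ columns. The constants do not depend on the size of $X$, and no separability or conditioning is assumed. The threshold is exact: for every $\alpha<1$, it is NP-hard to match the optimal rate within any polylogarithmic factor. Finally, we show that the standard furthest point greedy algorithm cannot guarantee an exponent better than $\alpha/3$.

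## 1 Introduction

A factorization $X\approx BC$ of an $m\times n$ matrix is easiest to interpret when $C$ is nonnegative and the basis $B$ is drawn from the data. Geometrically, one seeks a few columns whose conic hull, or convex hull, is close to that of all the columns. Under the separability assumption there are polynomial time methods for this restricted nonnegative matrix factorization (NMF) [Arora et al., 2016, Recht et al., 2012, Gillis and Luce, 2014]. They require the data to lie very near a well conditioned cone with few generators.

Much less is known for general data. If $k$ points approximate the convex hull of a unit diameter set within $\varepsilon$, Blum et al. [2016] show that repeatedly adding the furthest point reaches error $O(\varepsilon^{1/3})$ with $O(k/\varepsilon^{2/3})$ points. They also obtain error $O(\varepsilon)$ with $O(k\varepsilon^{-2}\log n)$ points and, following Clarkson [1993], error $\varepsilon$ with $O(mk\log k)$ points. Van Buskirk et al. [2017] brought these methods to conic hulls and NMF, and proved the exact problems d-SUM-hard.

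To compare such guarantees, suppose the best error with $k$ columns decays like $k^{-\alpha}$. The greedy bound then gives the exponent $\alpha/(3+2\alpha)$, and the second bound gives $\alpha/(1+2\alpha)$. Both are below $1/2$, however compressible the data is. The third bound loses a factor $(m\log k)^\alpha$, and if the dimension is first reduced to about $k$, its exponent is about $\alpha/2$.

For linear spans in Hilbert space there is no such loss. Binev et al. [2011] proved that greedy selection preserves every polynomial rate, a result that underlies the reduced basis method. Greedy selection of cones is used in that field too [Burkovska et al., 2015, Benaceur et al., 2020]. However, we know of no efficient algorithm previously shown to preserve rates for conic or convex hulls independently of the dimension.

In this work we find the threshold at which this becomes possible.

| Optimal error $O(k^{-\alpha})$ | Error with $k$ columns in polynomial time |
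|---|---|
| $\alpha>1$ | $O(k^{-\alpha})$ (Corollary 3.7) |
| $\alpha=1$ | $O(k^{-1}\log^{16}n)$ (Corollary 3.7) |
| $\alpha<1$ | $k^{-\alpha}\,\mathrm{polylog}(n)$ is NP-hard (Theorem 4.7) |

A single ordering of the columns achieves the first two rows for all $k$ and $\alpha$. With $\ell_1$ error it applies to every nonnegative matrix. With angular error it applies under the bounded angle assumption of Van Buskirk et al. [2017]. The algorithm starts from all the columns and discards them in rounds, guided by a variant of the Hottopixx program of Recht et al. [2012].

Behind the threshold is a structural result. The algorithm is competitive even with archetypes [Cutler and Breiman, 1994], that is, with generators placed anywhere in the hull. Carathéodory's theorem replaces each archetype by $m+1$ data points, and its approximate version by $O(1/\varepsilon^2)$. We show that a constant number per archetype suffices, if the error is measured by a tail sum of the optimal errors. The form of this inequality parallels the comparison of point samples with general linear measurements by Krieg and Ullrich [2021] and Dolbeault et al. [2023]. Those results concern $L_2$ and square summable widths, whereas ours holds in every norm.

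Finally, we show that the exponent $1/3$ in the greedy guarantee is not an artifact of the analysis. If furthest points are only computed approximately, greedy can even converge at a logarithmic rate. Our results are theoretical, and we have not optimized constants.

## 2 Preliminaries

Let $P$ be a set of $n$ points in $\mathbb R^m$, with diameter $\Delta$ in a norm $\|\cdot\|$. The norm is arbitrary unless stated otherwise. Running times refer to rational input and the $\ell_1$, $\ell_2$, or $\ell_\infty$ norm. Write $\mathsf{Convex}(S)$ and $\mathsf{Conic}(S)$ for the convex and conic hulls of $S$. For a probability distribution $\mu$, write $\mu(f)$ for the mean of a function $f$ and $\mu(Z)$ for the mass of a set $Z$.

**Definition 2.1.** For a finite nonempty $S\subseteq\mathsf{Convex}(P)$, let $\mathsf{err}(S)=\max_{p\in P}\mathsf d(p,\mathsf{Convex}(S))$, the Hausdorff distance between the two hulls. The *subset width* and *archetypal width* of $P$ are
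$$s_k=\min_{S\subseteq P,\ |S|\le k}\mathsf{err}(S),\qquad a_k=\min_{S\subseteq\mathsf{Convex}(P),\ |S|\le k}\mathsf{err}(S).$$

Both sequences are nonincreasing and vanish for $k\ge n$. Also $a_k\le s_k$ and $\Delta\le2a_1$. A *direction* is a vector $u$ of dual norm at most one. By the separation theorem,
$$\mathsf{err}(S)=\max_u\Big(\min_{s\in S}\langle u,s\rangle-\min_{p\in P}\langle u,p\rangle\Big).\tag{2.1}$$

We state our results for convex hulls. The following standard facts transfer them to cones, changing only the constants. The second is the gnomonic projection used by Van Buskirk et al. [2017].

**Lemma 2.2 (Proof in Appendix A).** *Let $S\subseteq\mathsf{Convex}(P)$ be finite and nonempty.*

*(i) Suppose the points of $P$ are nonnegative and scaled to unit $\ell_1$ norm. Then in that norm, $\max_{p\in P}\mathsf d(p,\mathsf{Conic}(S))$ lies between $\mathsf{err}(S)/2$ and $\mathsf{err}(S)$.*

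*(ii) Suppose the points of $P$ are within angle $\pi/2-\gamma$ of a unit vector $q$, and are scaled so that $\langle p,q\rangle=1$. Then the angular Hausdorff distance between $\mathsf{Conic}(S)$ and $\mathsf{Conic}(P)$ lies between $\sin^2(\gamma)\,\mathsf{err}(S)$ and $\mathsf{err}(S)$, where $\mathsf{err}$ is Euclidean.*

Conversely, the map $x\mapsto\mathbf 1+(x,-x)/(4\max_{p\in P}\|p\|_2)$ turns any Euclidean point set into a similar set of positive vectors with angular diameter at most $1/2$. Thus our lower bounds hold for the conic problem as well.

## 3 A Simple Pruning Algorithm

We consider the following problem for a fixed $\alpha>0$.

**Problem 3.1.** *Given $P$ and $k$, where $s_j\le Aj^{-\alpha}$ for all $j$ and some unknown $A$, find at most $k$ points of $P$ with error $O(Ak^{-\alpha})$.*

Suppose a subset $S\subseteq P$ has survived so far. We ask each $p\in S$ to be close to the mean of a distribution $T_p$ on $S$, where all these distributions share a budget $j$:
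$$\min\ \varepsilon\quad\text{subject to}\quad\Big\|p-\sum_{q\in S}T_p(q)\,q\Big\|\le\varepsilon,\qquad T_p(q)\le y_q,\qquad\sum_{q\in S}y_q\le j.\tag{3.1}$$
This is a linear or second order cone program, and can be solved to any relative accuracy in polynomial time.

We keep the points with large $y_q$, together with a sparse sample of the rest. Such a sample generally cannot reproduce the means of the $T_p$. We ask only that it capture a small share of the mass of each $T_p$, and we keep $p$ itself when it does not.

---

**Algorithm 1:** Prune

> **Data:** A set $P$ of $n$ points, and an integer $k$ above a fixed constant.
>
> **Result:** $S\subseteq P$ with $|S|\le k$.
>
> Let $M_i$ be the least power of two that is at least $8(i+1)^2$;
>
> Let $N_0=k$ and $N_{i+1}=(M_i-2)N_i$, and let $L$ be least with $N_L\ge n$;
>
> $S\leftarrow P$;
>
> **for** $i=L-1$ down to $0$ **do**
>
> > Solve (3.1) with budget $j_i=\lfloor N_{i+1}/M_i^7\rfloor$, within a factor $1+1/M_i$;
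> >
> > $H\leftarrow\{q\in S: y_q>M_i^{-5}\}$;
> >
> > For each outcome $Z$ of a pairwise independent sample of $S$ at rate $1/M_i$, form
> > $S_Z=H\cup Z\cup\{p\in S:T_p(H\cup Z)<M_i^{-1}-M_i^{-2}\}$;
> >
> > $S\leftarrow$ the smallest $S_Z$;

---

Affine maps over a field of characteristic two provide a pairwise independent sample space of polynomial size. Hence the algorithm is deterministic and runs in polynomial time. Before analyzing it, we prove the existence result that explains its guarantee.

### 3.1 A Carathéodory Theorem for Entire Hulls

**Theorem 3.2.** *For every finite set in a normed space and every $k\ge1$,*
$$s_{2k}\le\frac8k\sum_{j>k/2}a_j.$$

The idea is to give each surviving point a radius, so that the convex hull of the resulting balls contains $P$. When points are discarded, their radii move to other points. We control the *sum* of the radii, which grows only additively. The rounding step passes to a vertex of a polytope, as in Carathéodory's theorem and the method of Beck and Fiala [1981]. We prove a slightly more general statement for later use.

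**Lemma 3.3.** *Let $Q\subset\mathbb R^m$ be finite and let $\psi:Q\to\mathbb R$. For each direction $u$, put $g_u=\langle u,\cdot\rangle+\psi$ and $f_u=g_u-\min_Qg_u$. Let $b_1\ge b_2\ge\dots\ge0$. Suppose that for each $j<|Q|$ there are distributions $\mu_1,\dots,\mu_j$ on $Q$ with $\min_l\mu_l(f_u)\le b_j$ for all $u$. Then for every $k$, some $S\subseteq Q$ with $|S|\le2k$ satisfies*
$$\min_Sf_u\le\frac8k\sum_{k/2<j<|Q|}b_j\qquad\text{for all }u.$$

*Proof:* Assume $|Q|>2k$, as otherwise we take $S=Q$. We may also assume $b_j>0$, by adding a constant that tends to zero. Let $k_i=2^ik$, and let $L$ be least with $|Q|\le k_L+k$. Define
$$R_i=\sum_{l=i}^{L-1}3k_lb_{k_l},\qquad\Lambda_i=\frac{R_0}k+\sum_{l=i}^{L-1}b_{k_l}.$$
For $i=L,\dots,0$ we construct a set $S_i\subseteq Q$ and radii $\rho_i:S_i\to[0,\Lambda_i]$ such that
$$|S_i|\le k_i+k,\qquad\sum_{s\in S_i}\rho_i(s)\le R_i,\qquad\min_{S_i}(f_u-\rho_i)\le0\ \text{ for all }u.\tag{3.2}$$
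Start with $S_L=Q$ and $\rho_L=0$.

Given $S_{i+1}$, let $j=k_i$ and take $\mu_1,\dots,\mu_j$ from the hypothesis. Since $\mu_l(f_u)\ge0$, for every $u$ some distribution $\nu$ on $S_{i+1}$ has
$$\nu(f_u-\rho_{i+1})-\mu_l(f_u)\le0.$$
The left side equals $\nu(g_u-\rho_{i+1})-\mu_l(g_u)$, so it is affine in $u$ and in $\nu$. By the minimax theorem, a single distribution $\nu_l$ works for all $u$. Put $\sigma=\rho_{i+1}+b_j$. Then for every $u$ there is an $l$ with $\nu_l(f_u)\le\nu_l(\sigma)$. Moreover $\sigma\le\Lambda_i$, and $\sum_s\sigma(s)\le R_i$ because $|S_{i+1}|\le3k_i$.

Now minimize $\sum_s\rho(s)$ over functions $\rho$ on $S_{i+1}$ subject to
$$0\le\rho\le\Lambda_i,\qquad\nu_l(\rho)\ge\nu_l(\sigma)\quad(l=1,\dots,j).$$
Let $\rho_i$ be an optimal vertex and $S_i$ its support. As $\sigma$ is feasible, the sum of $\rho_i$ is at most $R_i$. At a vertex, at most $j$ coordinates lie strictly between their bounds. At most $R_i/\Lambda_i\le k$ coordinates equal $\Lambda_i$. Hence $|S_i|\le k_i+k$.

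For each $u$, the index $l$ above satisfies $\nu_l(f_u)\le\nu_l(\rho_i)$. As $f_u\ge0$ and $\rho_i$ vanishes outside $S_i$,
$$\sum_{s\in S_i}\nu_l(s)\big(f_u(s)-\rho_i(s)\big)\le0.$$
Also $\nu_l(S_i)>0$, because $\nu_l(\rho_i)\ge b_j>0$. This proves (3.2).

Finally, $|S_0|\le2k$ and $\min_{S_0}f_u\le\Lambda_0\le\frac4k\sum_{i<L}k_ib_{k_i}$. The lemma follows since $k_ib_{k_i}\le2\sum_{k_i/2<j\le k_i}b_j$. ∎

*Proof of Theorem 3.2:* Take $Q=P$ and $\psi=0$. Write each of $j$ optimal archetypes as the mean of a distribution $\mu_l$ on $P$. By (2.1) the hypothesis of Lemma 3.3 holds with $b_j=a_j$, and its conclusion bounds $\mathsf{err}(S)$. ∎

Corollary 4.8 shows that Theorem 3.2 is tight up to the constant. In the Euclidean norm the sum can also be cut off at any point, for a price with the same cube root as in Blum et al. [2016].

**Theorem 3.4 (Proof in Appendix B).** *In the Euclidean norm, for all $k,N\ge1$,*
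$$s_{2k}\le6\,\Delta^{2/3}a_N^{1/3}+\frac{48}k\sum_{k/2<j<N}a_j.$$

### 3.2 Approximating the Hull at the Optimal Rate

The proof above uses optimal archetypes, which we do not know how to compute. Algorithm 1 uses (3.1) in their place. The next lemma shows that a round multiplies the error by nearly the same factor by which it divides the size.

**Lemma 3.5.** *Suppose round $i$ begins with $|S|\le N_{i+1}$ and $j_i\ge1$. Then its output $S'$ satisfies*
$$|S'|\le\frac{N_{i+1}}{M_i-2}=N_i,\qquad\mathsf{err}(S')\le(M_i+4)\big(\mathsf{err}(S)+a_{j_i}\big).$$

*Proof:* Write $M=M_i$, $N=N_{i+1}$, $j=j_i$, and $E=\mathsf{err}(S)$.

We first bound the value of (3.1). Let $v_1,\dots,v_j$ be optimal archetypes for $P$. Each $v_l$ is within $E$ of the mean of a distribution $\nu_l$ on $S$. Each $p\in S$ is within $a_j$ of a convex combination $\sum_lc_{pl}v_l$. So $T_p=\sum_lc_{pl}\nu_l$ and $y=\sum_l\nu_l$ are feasible with value $E+a_j$. The computed solution therefore has $\varepsilon\le(1+1/M)(E+a_j)$.

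Next we bound the size. We have $|H|\le jM^5\le N/M^2$. For fixed $p$, the variable $T_p(H\cup Z)$ has mean at least $1/M$. By pairwise independence its variance is at most
$$\frac1M\sum_{q\notin H}T_p(q)^2\le M^{-6}.$$
By Chebyshev's inequality it falls below $M^{-1}-M^{-2}$ with probability at most $M^{-2}$. Thus the average size of $S_Z$ is at most $N/M+2N/M^2\le N/(M-2)$.

Finally we bound the error. Fix a direction $u$, let $p$ minimize $\langle u,\cdot\rangle$ on $S$, and put $f(q)=\langle u,q-p\rangle$. Then $f\ge0$ on $S$ and $T_p(f)\le\varepsilon$. Either $p\in S'$, or $T_p(S')\ge(M-1)/M^2$. In both cases
$$\min_{S'}f\le\frac{M^2}{M-1}\,\varepsilon\le\frac{M(M+1)}{M-1}(E+a_j)\le(M+3)(E+a_j).$$
By (2.1), the error grows by at most this amount. ∎

Our main algorithmic result follows. It makes no assumption on the input.

**Theorem 3.6.** *There is an absolute constant $K$ and a deterministic polynomial time algorithm that orders any point set $P$ so that, for every $k$, the set $P_k$ of the first $k$ points satisfies*
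$$\mathsf{err}(P_k)\le\frac Kk\sum_{j>k/K}a_j\,\log^{15}\!\Big(2+\frac jk\Big).$$

*Proof:* We first prove the bound for the output of Algorithm 1. Since $N_{i+1}\ge6^{i+1}k$ and $M_i\le16(i+1)^2$, there is an absolute constant $c>0$ such that $j_i\ge c2^ik\ge1$ whenever $k\ge1/c$. For smaller $k$, return any point. Its error is at most $2a_1$, which satisfies the bound if $K$ is large.

Let $E_L$ be the error of the initial set, and $E_i$ the error after round $i$. Lemma 3.5 gives
$$N_iE_i\le\frac{M_i+4}{M_i-2}\,N_{i+1}\big(E_{i+1}+a_{j_i}\big).$$
The fraction is at most $1+(i+1)^{-2}$, and the product of these numbers is less than $4$. Therefore
$$kE_0\le4N_LE_L+4\sum_{i<L}N_{i+1}a_{j_i}.\tag{3.3}$$
Here $E_L=0$, and
$$N_{i+1}a_{j_i}\le2M_i^7j_ia_{j_i}\le4M_i^7\sum_{j_i/2<j\le j_i}a_j.$$
Round $i$ contributes to the coefficient of $a_j$ only if $c2^ik<2j$. This forces $j>ck/2$ and $i=O(\log(2+j/k))$. Summing $M_i^7=O((i+1)^{14})$ over these $i$ gives the claimed bound.

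To obtain one ordering, concatenate the outputs for $k=1,2,4,\dots$, dropping repetitions. Then $P_k$ contains the output for some $k'$ with $k/4<k'\le k$, which only changes $K$. ∎

**Corollary 3.7.** *Suppose $a_j\le Aj^{-\alpha}$ for all $j$, as holds in particular if $s_j\le Aj^{-\alpha}$. If $\alpha>1$, then $\mathsf{err}(P_k)\le K_\alpha Ak^{-\alpha}$ for all $k$, where $K_\alpha$ depends only on $\alpha$. If $\alpha=1$, then $\mathsf{err}(P_k)=O(Ak^{-1}\log^{16}n)$.*

*Proof:* For $t\ge0$, the indices $2^tk/K<j\le2^{t+1}k/K$ contribute $O_\alpha\big(Ak^{-\alpha}2^{(1-\alpha)t}(t+1)^{15}\big)$ to the bound in Theorem 3.6. For $\alpha>1$ these terms are summable. For $\alpha=1$, only $O(\log n)$ of the blocks contain a nonzero $a_j$. ∎

For noisy data, the widths decay only until they reach the noise level. In the Euclidean norm it suffices that they decay over a range that does not depend on $n$.

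**Theorem 3.8 (Proof in Appendix C).** *For every $\alpha>1$ there is a constant $K_\alpha$ and a randomized polynomial time algorithm with the following property. If $P$ is Euclidean and $a_j\le Aj^{-\alpha}$ for all $j\le(2k)^{K_\alpha}$, then with probability at least $1/2$ it returns at most $k$ points of $P$ with error at most $K_\alpha Ak^{-\alpha}$.*

## 4 Hardness Below the Threshold

This section shows that Problem 3.1 is NP-hard for every $\alpha<1$. The argument works in every $\ell_p$ norm. We reduce from the following problem.

**Problem 4.1 (Label Cover).** *We are given a bipartite graph with sides $U$ and $V$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. Labels $\sigma_u\in\Sigma$ and $\tau_v\in\Gamma$ satisfy $e=(u,v)$ if $\pi_e(\sigma_u)=\tau_v$. The value of the instance is the largest probability, over all labelings, that a random edge is satisfied.*

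**Theorem 4.2 ([Dinur and Steurer, 2014]).** *For every constant $c>0$, given an instance of size $N$ with alphabets of size at most $N$, it is NP-hard to distinguish value $1$ from value at most $\log^{-c}N$.*

We need a version with a small right alphabet, in which even lists of labels do little better than chance. It follows by standard hashing. Edges may now have unequal probabilities.

**Lemma 4.3 (Proof in Appendix D).** *Let $t\ge2$ and let $R$ be a power of two. In time polynomial in $N$ and $R$, an instance can be transformed into one in which $\Gamma=[R]$ and the right endpoint of a random edge is uniform on $V$. Value $1$ is preserved. If the original value is at most $R^{-4}$, then for every $I\subseteq V\times[R]$ with $|I|\le t|V|$, and every labeling of $U$,*
$$\Pr_{e=(u,v)}\big[(v,\pi_e(\sigma_u))\in I\big]\le2t/R.$$

Our construction has a flat base and many identical small clusters, each raised slightly in its own direction. A cluster is well approximated by the base together with its center. The difficulty is to produce that center from few of the cluster's points. Below, $e_1,e_2,\dots$ are standard basis vectors.

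**Definition 4.4.** Let $W,Y\subset\mathbb R^d$ be finite sets of vectors of $\ell_1$ norm at most $3$. Let $0<\eta<1$ and $D=\eta/d$, and let $c$ be a positive integer. The set $P\subset\mathbb R^d\times\mathbb R^c$ consists of:

> *Base points:* $(x,0)$ for $x\in W\cup Y$.
>
> *Cluster $l$, for each $l\in[c]$:* $(\eta w,De_l)$ for $w\in W$.

Let $b$ be the number of base points. Note that $\Delta\le8$.

**Lemma 4.5 (Completeness).** *Suppose $\bar w$ is a convex combination of $g$ vectors of $W$, and $-\bar w\in\mathsf{Convex}(W\cup Y)$. Then $s_b\le D$, and both $a_{b+c}$ and $s_{b+cg}$ are at most $2\eta D$.*

*Proof:* The hull of the base contains the origin, and hence every $(\eta w,0)$. This gives $s_b\le D$.

Now add the $c$ points $(\eta\bar w,De_l)$, each a convex combination of $g$ points of $P$. With $\theta=(1-\eta)/(1+\eta)$, the convex combination
$$\theta\,(\eta\bar w,De_l)+\theta\eta\,(-\bar w,0)+\eta\,(w,0)=(\eta w,\theta De_l)$$
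is within $(1-\theta)D\le2\eta D$ of $(\eta w,De_l)$. ∎

**Lemma 4.6 (Soundness).** *Let $T<|W|$. Suppose that for every $I\subseteq W$ with $|I|\le T$ there are a number $\zeta\in[0,\eta]$ and a linear function $\varphi$, with coefficients in $[-1,1]$, such that $\varphi\ge0$ on $Y$ and $\varphi(w)=\mathbb 1[w\in I]-\zeta$ on $W$. Then $s_{cT}\ge D/3$.*

*Proof:* Let $S\subseteq P$ have at most $cT$ points. Some cluster $l$ contains at most $T$ of them. Let $I\subseteq W$ correspond to those points, and define
$$F(x,z)=z_l-\varphi(x)/(2d).$$
Outside cluster $l$ we have $F\le\eta/(2d)=D/2$. Within it, $F=(1+\zeta)D/2$ on the points of $S$, and $F=(2+\zeta)D/2$ on the others. So some point of $P$ exceeds $\max_SF$ by at least $D/2$. The coefficients of $F$ have $\ell_1$ norm at most $3/2$, so (2.1) gives $\mathsf{err}(S)\ge D/3$. ∎

**Theorem 4.7.** *Fix $0<\alpha<1$ and $K\ge1$. Given $P$, $A$, and $k$, it is NP-hard to distinguish between the following cases:*

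*(yes) $s_j\le Aj^{-\alpha}$ for all $j$;*

*(no) $s_k>Ak^{-\alpha}\log^Kn$.*

*Proof:* Let $t=\lceil(\log N)^{(K+1)/\alpha}\rceil$, and let $R$ be the least power of two that is at least $(2t)^{1/(1-\alpha)}$. Put $\eta=2t/R$, so that $\eta\le R^{-\alpha}$. As $R$ is polylogarithmic in $N$, Theorem 4.2 provides soundness $R^{-4}$. Apply Lemma 4.3.

Introduce a basis vector $\chi_{e,\tau}$ for each edge $e$ and $\tau\in[R]$, and a basis vector $\chi_v$ for each $v\in V$. With expectations over a random edge, conditioned on one endpoint, let $W$ and $Y$ consist of
$$w_{v,\tau}=\mathbb E[\chi_{e,\tau}\mid v]+\chi_v-\frac1{|V|}\sum_{v'}\chi_{v'},\qquad y_{u,\sigma}=-\mathbb E[\chi_{e,\pi_e(\sigma)}\mid u].$$
Use $c=\lceil bD^{-1/\alpha}\rceil$ clusters. Put $k_0=c|V|$ and $k=tk_0$, and choose a rational $A$ between $8Dk_0^\alpha$ and $16Dk_0^\alpha$. The construction has polynomial size, and $n=b+k_0R\le2k_0R$.

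Suppose some labeling satisfies every edge. Let $\bar w$ be the average of the $|V|$ vectors $w_{v,\tau_v}$. Then $-\bar w=\mathbb E\,y_{u,\sigma_u}$, so Lemma 4.5 applies with $g=|V|$. Using $b\le k_0$, we get
$$j^\alpha s_j\le\begin{cases}8b^\alpha&j<b,\\ D(2k_0)^\alpha&b\le j<2k_0,\\ 2\eta D(2k_0R)^\alpha&2k_0\le j<n.\end{cases}\tag{4.1}$$
Each of these is at most $8Dk_0^\alpha\le A$, by the choices of $c$ and $\eta$.

Suppose instead that the original value is at most $R^{-4}$. Identify $W$ with $V\times[R]$, and let $|I|\le t|V|$. Define
$$\zeta_u=\max_\sigma\Pr\big[(v,\pi_e(\sigma))\in I\mid u\big],\qquad\zeta=\mathbb E\,\zeta_u.$$
Lemma 4.3 gives $\zeta\le\eta$. For $e=(u,v)$, set
$$\varphi(\chi_{e,\tau})=\mathbb 1[(v,\tau)\in I]-\zeta_u,\qquad\varphi(\chi_v)=\mathbb E[\zeta_u\mid v].$$
Then $\varphi(y_{u,\sigma})\ge0$ by the definition of $\zeta_u$. Since $v$ is uniform, the average of $\varphi(\chi_v)$ is $\zeta$, and so $\varphi(w_{v,\tau})=\mathbb 1[(v,\tau)\in I]-\zeta$. Lemma 4.6 with $T=t|V|$ now gives
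$$s_k\ge D/3\ge(t^\alpha/48)\,Ak^{-\alpha}.$$
For large $N$ we have $t^\alpha/48>\log^Kn$. ∎

The simplest case of the construction shows that Theorem 3.2 is tight. It also shows that below the threshold, archetypes can converge strictly faster than data points.

**Corollary 4.8.** *(i) For all integers $1\le t<R\le c$, there is a set of $(c+1)R$ points for which $k=ct$ satisfies $s_k>0$ and $s_k\ge\frac1{6k}\sum_{j\ge2k/t}a_j$.*

*(ii) For every $0<\alpha<1$ there is a $\beta<\alpha$ such that, for arbitrarily large $k$, some set and some $A>0$ satisfy $a_j\le Aj^{-\alpha}$ for all $j$, but $s_k\ge Ak^{-\beta}$.*

*Proof:* Take $W=\{e_i-\mathbf 1/R:i\in[R]\}$, $Y=\emptyset$, and $\eta=t/R$. Lemma 4.5 with $\bar w=0$ gives $a_j\le2\eta D$ for $j\ge2c$. The sum in (i) is therefore at most $2cR\eta D=2kD$. Lemma 4.6 with $T=t$ and $\varphi(x)=\sum_{i\in I}x_i$ gives $s_k\ge D/3$. This proves (i).

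For (ii), take $t=\lfloor R^{1-\alpha}\rfloor$ and $c=\lceil RD^{-1/\alpha}\rceil$. Then (4.1) holds for $a_j$ with $k_0=c$, so we may take $A=8Dc^\alpha$. Now $s_k\ge(t^\alpha/24)Ak^{-\alpha}$, and $t$ is at least a fixed positive power of $k$ as $R\to\infty$. ∎

## 5 Comparison with the Greedy Algorithm

We now return to the Euclidean greedy algorithm of Blum et al. [2016] and Van Buskirk et al. [2017]. It starts from an arbitrary point and repeatedly adds the point furthest from the current hull. Call a run *$\theta$-approximate* if each added point attains at least $1-\theta$ times the largest distance. In the plane, Daskalakis et al. [2016] showed that the closely related chord algorithm loses a nearly logarithmic factor. In high dimensions the loss is much larger.

**Theorem 5.1.** *Fix $\alpha>0$ and $0<\theta<1$. For infinitely many $k$, each of the following occurs on some set with $s_j\le Aj^{-\alpha}$ for all $j$, where $A>0$.*

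*(i) From some starting point, the first $k$ points of exact greedy have error $\Omega(Ak^{-\alpha/3}/\log^{\alpha+1}k)$.*

*(ii) The first $k$ points of some $\theta$-approximate run have error $\Omega(A/\log^{\alpha+3/2}k)$.*

*Proof:* Let $h$ be large and even, and let $k=\binom h{h/2}$, so that $h=\Theta(\log k)$. Take parameters $0\le\beta<r<h^{-3/2}$. On $\mathbb R^h$ define $\sigma(x)=(1-4r^2)x+4r^2\mathbf 1/h$, which slightly shrinks the standard simplex. The set $P\subset\mathbb R^h\times\mathbb R$ consists of:

> *Bottom points:* $(e_i,0)$ for $i\in[h]$.
>
> *Top points:* $(\sigma(e_i),r)$ for $i\in[h]$.
>
> *Face points:* $p_F=\big(\sigma(\tfrac2h\sum_{i\in F}e_i),\,r+\beta\big)$ for $F\subset[h]$ with $|F|=h/2$.

We have $\Delta\le2$ and $n\le2k$. Each face point is within $\beta$ of an average of top points, so $s_{2h}\le\beta$. Thus if $\beta\le k^{-\alpha}$, we may take $A=2(2h)^\alpha$.

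Start from a bottom point, and suppose the chosen set consists of $i<h$ bottom points. The squared distance to their hull is $1+1/i$ at each unchosen bottom point. It is at most $1+1/i$ on the whole bottom simplex, and at most $1/i$ at its center. By convexity, at every top or face point it is at most $1+1/i-4r^2+(r+\beta)^2<1+1/i$. So greedy first takes all the bottom points.

From then on, every top point is within $r$ of the hull. Suppose only bottom and face points have been chosen, and $p_F$ is not among them. Consider the linear function
$$G(x,z)=z-rh\sum_{i\notin F}x_i.$$
It is nonpositive on the bottom points. On any other face point the sum is at least $2/h$, so $G\le r+\beta-2r<0$. On the other hand, $G(p_F)=r+\beta-2r^3h$, and $G$ has norm at most $1+r^2h^3/4$. Hence the distance from $p_F$ to the current hull is at least
$$\frac{r+\beta-2r^3h}{1+r^2h^3/4}>r+\beta-(rh)^3.$$

For (i), take $r=k^{-\alpha/3}/h$ and $\beta=(rh)^3=k^{-\alpha}$. Every unchosen face point is further than $r$ from the hull, so greedy takes all $k$ face points before any top point. After $k$ steps in total, its error still exceeds $r$.

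For (ii), take $\beta=0$ and $r=\sqrt\theta\,h^{-3/2}$. All points are within $r$ of the hull, and every unchosen face point is further than $(1-\theta)r$. So an approximate run may take the face points first, and after $k$ steps its error exceeds $(1-\theta)r$. ∎

Two questions remain open. We do not know whether a logarithmic loss is necessary at $\alpha=1$. We also do not know whether the angular form of Corollary 3.7 holds without the bounded angle assumption, as the $\ell_1$ form does.

## A Proof of Lemma 2.2

(i) The upper bound holds because the cone contains the convex hull. For the lower bound, suppose $x\in\mathsf{Conic}(S)$ and $\|p-x\|_1=\varepsilon$. Write $x=\lambda x'$ with $x'\in\mathsf{Convex}(S)$ and $\lambda=\|x\|_1$. Then $|\lambda-1|\le\varepsilon$, so $\|p-x'\|_1\le2\varepsilon$.

(ii) The rays of each cone correspond to the points of the respective convex hull. So it suffices to compare angle with distance for $x,y\in\mathsf{Convex}(P)$. The segment $xy$ avoids the open unit ball, so radial projection onto the sphere does not lengthen it. Thus $\mathsf{angle}(x,y)\le\|x-y\|$. The line through $x$ and $y$ is at distance at least $1$ from the origin, so computing the area of the triangle $0xy$ gives
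$$\|x\|\,\|y\|\sin\mathsf{angle}(x,y)\ge\|x-y\|.$$
Since $\|x\|,\|y\|\le1/\sin\gamma$, the lower bound follows. ∎

## B Proof of Theorem 3.4

If $a_N=0$, use Theorem 3.2. Otherwise, translate and scale so that $0\in P$ and $\Delta=1$. Let $\varepsilon=a_N$ and $\lambda=\varepsilon^{1/3}\le1$, and let $V$ be an optimal set of at most $N$ archetypes. Define
$$g_u(x)=\langle u,x\rangle-\lambda\|x\|^2,\qquad Q=\{v\in V:\mathsf d(v,P)\le2\lambda\}.$$
On the unit ball, $g_u$ is concave and $3$-Lipschitz. Every $x\in\mathsf{Convex}(P)$ is within $\varepsilon$ of the mean of a distribution $\kappa_x$ on $V$. Hence $\kappa_x(g_u)\le g_u(x)+3\varepsilon$ for all $u$.

We now move these distributions onto $Q$. Write each $v\in V\setminus Q$ as the mean of a distribution on $P$, which necessarily has variance at least $4\lambda^2$. Draw $p$ from that distribution, and then draw $v'$ from $\kappa_p$. For every $u$,
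$$\mathbb E\,g_u(v')\le g_u(v)-4\lambda^3+3\varepsilon=g_u(v)-\varepsilon.$$
Start from a point drawn from $\kappa_x$, and repeat this step until reaching $Q$. Since $g_u$ is bounded and drops by $\varepsilon$ in expectation at each step, the walk stops almost surely. Its final distribution $\pi_x$ satisfies
$$\pi_x(g_u)\le g_u(x)+3\varepsilon\quad\text{for all }u.\tag{B.1}$$

For $j<|Q|\le N$, let $z_1,\dots,z_j$ be optimal archetypes. Concavity and the Lipschitz bound give $\min_lg_u(z_l)\le\min_Qg_u+3a_j$. Since $\varepsilon\le a_j$, the distributions $\pi_{z_l}$ satisfy the hypothesis of Lemma 3.3 with $b_j=6a_j$.

Let $\Theta=\frac{48}k\sum_{k/2<j<N}a_j$. The lemma and (B.1) give a set $S\subseteq Q$ of at most $2k$ points with
$$\min_{s\in S}\langle u,s\rangle-\lambda\le\min_Sg_u\le\min_Qg_u+\Theta\le\min_{p\in P}\langle u,p\rangle+3\varepsilon+\Theta.$$
Replace each point of $S$ by its nearest point in $P$. By (2.1), the resulting error is at most $3\lambda+3\varepsilon+\Theta\le6\lambda+\Theta$. ∎

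## C Proof of Theorem 3.8

For bounded $k$, any single point suffices. Otherwise we reduce the dimension, then reduce the number of points, and then prune.

Translate so that $0\in P$. DeVore et al. [2013] prove the following for a set of vectors of norm at most $\Delta$ in a Hilbert space. If the set lies within $\delta$ of some $j$-dimensional subspace, then it lies within $\sqrt{2\Delta\delta}$ of the span of $2j$ vectors, each chosen furthest from the span of the previous ones. Take $j=k^2$ and $\delta=a_j$. Since $\Delta\le2A$, we obtain a subspace of dimension at most $2k^2$ within $2Ak^{-\alpha}$ of every point. Projecting onto it does not increase any $a_j$, and changes the error of any subset by at most $4Ak^{-\alpha}$. So assume $m\le2k^2$.

The next step follows the hitting set approach of Clarkson [1993]. Let $J=\lceil(2k)^{(\alpha+2)/(\alpha-1)}\rceil$. Solve (3.1) for $S=P$ and budget $J$, obtaining $\varepsilon\le2a_J$. Let $p$ minimize $\langle u,\cdot\rangle$ on $P$. By Markov's inequality, the halfspace $\{x:\langle u,x-p\rangle\le2\varepsilon\}$ has $T_p$-mass at least $1/2$. It therefore carries at least a $1/(2J)$ fraction of the weight $y$.

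By the $\varepsilon$-net theorem [Haussler and Welzl, 1987], a sample of $N=O(k^2J\log J)$ points, drawn in proportion to $y$, meets all such halfspaces with probability at least $1/2$. In that event its error is at most $4a_J$.

Run Algorithm 1 on this sample, with $N$ in place of $n$. Lemma 3.5 and inequality (3.3) still hold, with errors and widths measured relative to $P$. We have $N_L=O(N\log^2N)$, so the first term of (3.3) contributes
$$O\big(AkJ^{1-\alpha}\log^3(2k)\big)=O(Ak^{-\alpha})$$
to the final error. The second term involves only indices $j\le N=k^{O_\alpha(1)}$. It contributes $O(Ak^{-\alpha})$, as in Corollary 3.7. ∎

## D Proof of Lemma 4.3

First replace each $v\in V$ by $\deg(v)$ copies. A random edge is now a random original edge, attached to a uniformly random copy of its right endpoint. This makes the right endpoint uniform. The value is unchanged, since any labeling of the copies can be turned into a labeling of $V$ by picking a random copy of each vertex.

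Next let $\mathcal H$ be a pairwise independent family of maps $\Gamma\to[R]$ of polynomial size. Replace each right vertex $v$ by the pairs $(v,h)$ with $h\in\mathcal H$. A random edge now also picks a uniform $h$, and carries the map $h\circ\pi_e$. Value $1$ is preserved by giving $(v,h)$ the label $h(\tau_v)$.

Now suppose the value is at most $R^{-4}$. The set $I$ assigns lists $I_{v,h}\subseteq[R]$ of average size at most $t$. For each $v$, define
$$G_v=\Big\{\tau\in\Gamma:\ \Pr_h[h(\tau)\in I_{v,h}]>\frac{\mathbb E_h|I_{v,h}|+1}R\Big\}.$$
If $G_v$ is nonempty, let $\nu_h$ be the distribution of $h(\tau)$ for uniform $\tau\in G_v$, and let $\omega$ be uniform on $[R]$. Pairwise independence gives $\mathbb E_h\|\nu_h-\omega\|_2^2\le1/|G_v|$. Hence
$$\frac1R<\mathbb E_h\big[\nu_h(I_{v,h})-\omega(I_{v,h})\big]\le\mathbb E_h\|\nu_h-\omega\|_1\le\sqrt{R/|G_v|},$$
and so $|G_v|<R^3$.

Labeling each $v$ by a random element of $G_v$ shows that $\Pr[\pi_e(\sigma_u)\in G_v]\le R^3\cdot R^{-4}=1/R$. By the definition of $G_v$, the remaining edges contribute at most $(t+1)/R$ to the probability in the lemma. The total is at most $(t+2)/R\le2t/R$. ∎
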